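# On Deterministic Calibration for Real-Valued Stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a deterministic prediction scheme can be calibrated, on every real-valued stationary process, along countably many selection rules that see the current forecast and may select arbitrarily rarely. The first part of the paper gives an exact minimax identity: against stationary processes, a deterministic forecaster fares precisely as in an online game with a single outcome, revealed at the end. It is then shown that calibration for a class of bounded target functions is always attainable if and only if the dual class has finite sequential fat-shattering dimension at every scale. Half-lines fail this condition, although their VC dimension is one.

The second part treats bounded processes under $p$'th power loss, $p>1$. An explicit scheme has bounded regret, with probability one, against each of countably many discontinuous revisions of its own forecasts. Under squared loss it is calibrated at the iterated logarithm rate, with the best possible constant. By contrast, there is a self-normalized law, obeyed by every conditional mean, that each deterministic scheme violates on some bounded ergodic process.

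*Key words and phrases:* Sequential prediction, stationary process, calibration, strong optimality, sequential fat-shattering dimension.

## 1 Introduction

A forecaster observes a real-valued process $\mathbf X=X_1,X_2,\ldots$ and, before each term arrives, issues a forecast $F_t=F(X^{t-1})$. Here $X^{t-1}=X_1,\ldots,X_{t-1}$, and the *scheme* $F$ is a Borel map on the set $\mathbb R^*$ of finite real sequences. A *point scheme* has real values. A *probability scheme* $\mu$ has probability measures as values, and we write $\mu_t(g)=\int g\,d\mu_t$. Schemes do not randomize.

Nobel [16] showed that, under squared loss, Cesaro optimality amounts to calibration along subsequences of positive density, and that one scheme achieves this for all bounded ergodic processes. He also observed, from results of Bailey [3] and Ryabko [20], that no scheme is calibrated for this family along *all* measurable selections. The original criterion of Dawid [6] is covered by neither statement. It involves only countably many selection rules, fixed in advance, but these may inspect the current forecast and may select a set of density zero.

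**Definition:** A *selection rule* specifies $S_t\in\{-1,0,1\}$ as a Borel function of $X^{t-1}$ and of the forecasts up to and including time $t$. Errors $\varepsilon_t$ are *balanced along $S$* if
$$\frac{\sum_{t=1}^n S_t\varepsilon_t}{\sum_{t=1}^n|S_t|}\to0\quad\text{almost surely on }\Big\{\sum_t|S_t|=\infty\Big\}.$$

When $S_t\in\{0,1\}$ and $\varepsilon_t=X_t-F_t$, this is strong calibration along $S$. Our question is whether, given countably many rules, a single scheme can balance its errors along all of them on every stationary process. We pose it for the generalized prediction problem of [16], in which the target is $g(X_t)$, and we allow $g$ to vary with time within a given class.

Without stationarity the answer is negative, as Oakes [17] showed. Two remedies are known. One is randomization: see Foster and Vohra [8] and, for countable families of rules, [13, 21]. The other is to require that the rules depend continuously on the forecast [12, 7, 5]. For stationary binary processes, Morvai [14] obtained consistency along sparse times chosen by the forecaster; here the times are imposed by the rules. Noarov and Roth [15] recently removed randomization from multicalibration with independent samples. We know of no published deterministic guarantee for all stationary processes that covers rules which are both discontinuous and sparse.

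Several ingredients are borrowed. The complexity measures are those of Rakhlin, Sridharan and Tewari [19]. The potential in Section 4 adapts the martingale method of Pisier [18], used for online learning in [22]. Bousquet, Livni and Moran [4] characterized a related game with one fixed target by the Littlestone dimension. Repeated correction of a predictor is familiar from multicalibration [11], and suffixes of a stationary sample are used in a different way in [9]. What is added here is a two-way correspondence between stationary processes and games with a fixed outcome, together with its almost sure consequences.

### 1.1 Overview

Section 2 contains three lemmas, and Section 3 the minimax identity. Section 4 characterizes the classes of targets for which calibration is attainable and deduces a result on strong optimality. Section 5 gives the explicit scheme for $p$'th power loss. Section 6 exhibits two properties of Bayes schemes that no deterministic scheme has for all ergodic processes. The longer arguments are collected in Section 7.

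## 2 Preliminary Results

Write $x_s^t=x_s,\ldots,x_t$. The *suffixes* of $w=x_1^m$ are $x_1^m,x_2^m,\ldots,x_m^m$ and the empty word $\emptyset$. For $m\ge1$ put $w'=x_2^m$. "Ergodic" means stationary and ergodic, and "wp1" means with probability one.

**Lemma 1** *Let $\xi(w,x)$ be bounded and Borel. Suppose that $\sum_v\xi(v,x)\le C$ for every $x$ and every $w$ of length $n-1$, where $v$ runs over the suffixes of $w$. Then $E\sum_{t=1}^n\xi(X^{t-1},X_t)\le C$ for every stationary $\mathbf X$.*

**Proof:** The pair $(X^{t-1},X_t)$ has the same law as $(X_{n-t+1}^{n-1},X_n)$. ∎

A standard stopping device converts such bounds into almost sure ones. Let $R^{(i)}_n$, $n\ge0$, be countably many random sequences that start at zero and have uniformly bounded increments. Let $\pi_i>0$ sum to one. For integers $m\ge0$, let $\tau_{im}$ be the first $n$ with $R_n^{(i)}\ge m$, and set
$$\pi_{im}=\frac{\pi_i}{(m+1)(m+2)},\qquad V_n=\sum_{i,m}\pi_{im}\exp R^{(i)}_{n\wedge\tau_{im}}.$$
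Then $V_0=1$ and
$$\frac{V_t}{V_{t-1}}=1+\sum_i a_t^{(i)}\Big(e^{R_t^{(i)}-R_{t-1}^{(i)}}-1\Big),\qquad a_t^{(i)}=\frac{e^{R_{t-1}^{(i)}}}{V_{t-1}}\sum_{m:\,\tau_{im}\ge t}\pi_{im}.\tag{1}$$
The weights $a_t^{(i)}$ are determined at time $t-1$ and sum to at most one.

**Lemma 2** *If $\sup_nE\log V_n<\infty$, then for each $\beta>1$ there is a finite random variable $Z$ such that, wp1, $R_n^{(i)}\le Z+\beta\log(1/\pi_i)$ for all $i$ and $n$.*

**Proof:** The variables $Y_n=\sup\{m+\log\pi_{im}:\tau_{im}\le n\}$ are nondecreasing, bounded below by a constant, and at most $\log V_n$. Their limit $Y$ is therefore finite wp1. If $R_n^{(i)}\ge0$, then $m=\lfloor R_n^{(i)}\rfloor$ satisfies
$$m-\log[(m+1)(m+2)]\le Y+\log(1/\pi_i).$$
The left side is at least $(m+1)/\beta$ minus a constant depending only on $\beta$. ∎

The negative results rest on a coding. Imagine one copy of the forecaster started at each time. We want the question put to each copy to depend on the answers of all the copies started later. The difficulty is that any message announcing the questions is seen by the copies, and may change their answers. We avoid this by storing a random key in each observation and announcing only an index into the keys.

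Let $Q$ be a countable set of *questions*, with a distinguished element $\circ$, and let $\mathsf A$ be a finite set of *answers*. A *tree* of depth $n$ is a map $T:\bigcup_{i<n}\mathsf A^i\to Q$. A *key* is an element of $Q^{\mathbb N}$. A *label* is a triple $b=(I,n,c)$, where $I$ is an open interval with rational endpoints, and $n\ge0$, $c\ge1$ are integers.

There are countably many labels, so we may choose, one after another, disjoint Cantor sets $C_b\subset I$. Fix Borel injections $e_b:Q^{\mathbb N}\to C_b$. The number $e_b(k)$ determines its label $b$ and its key $k$ in a Borel manner. Define
$$q^*(x_1^m)=k(c)\quad\text{if }x_1\text{ has key }k,\ x_m\text{ has label }(I,n,c),\text{ and }1\le m\le n,\tag{2}$$
and let $q^*=\circ$ in all other cases. Let $K_t$, $t\in\mathbb Z$, be random keys whose coordinates $K_t(c)$ are all i.i.d., with full support on $Q$.

**Lemma 3** *Let $A:\mathbb R^*\to\mathsf A$ be Borel. Wp1 the following holds for every time $t$, tree $T$ of depth $n\ge1$, labels $b_{t-n},\ldots,b_{t-2}$, and rational interval $I$. There is a $c$ such that, with $b_{t-1}=(I,n,c)$, $x_s=e_{b_s}(K_s)$ and $v_i=x_{t-i}^{t-1}$,*
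$$q^*(v_i)=T\big(A(v_1),\ldots,A(v_{i-1})\big),\qquad 1\le i\le n.\tag{3}$$

**Proof:** There are countably many choices of $t$, $T$, $I$ and the labels, so fix one. Let $J_i$ be the set of $c$ for which the first $i$ equations hold, with $J_0=\mathbb N$.

Condition on $K_{t-i+1},\ldots,K_{t-1}$. This determines $J_{i-1}$ and, for every $c$, the right side of the $i$'th equation. The left sides $K_{t-i}(c)$ remain i.i.d. Since $T$ takes finitely many values, each $c\in J_{i-1}$ belongs to $J_i$ independently, with probability bounded away from zero. By induction, $J_n$ is infinite wp1. ∎

We shall build processes of the form $X_t=e_{b_t}(K_t)$. To *stage $T$ at time $t$* is to give $X_{t-1}$ the label $(I,n,c)$ with the least $c$ satisfying (3). As the lemma holds for all choices simultaneously, the tree and the earlier labels may themselves depend on the keys. After staging, we remain free to choose the interval containing $X_t$ as a function of the answers $A(v_1),\ldots,A(v_n)$. Unspecified components of a label are taken from the default $((0,1),0,1)$.

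## 3 A Minimax Identity

Let $h:Q\times\mathsf A\times\mathbb R\to[-1,1]$ be right continuous in its last argument. It is the penalty for giving an answer to a question when the outcome is $x$. Define
$$\Gamma_n=\sup_{q_1}\min_{a_1}\cdots\sup_{q_n}\min_{a_n}\ \sup_x\sum_{i=1}^nh(q_i,a_i,x).$$
In this game $n$ questions are answered in turn, and one outcome is then chosen for all of them.

**Theorem 1** *For every $n\ge1$,*
$$\sup_q\inf_A\sup_{\mathbf X}\ E\sum_{t=1}^nh\big(q(X^t),A(X^t),X_{t+1}\big)=\Gamma_n.$$
*Here $q:\mathbb R^*\to Q$ and $A:\mathbb R^*\to\mathsf A$ range over Borel maps, and $\mathbf X$ ranges over either the stationary or the ergodic processes.*

**Proof:** Let $a_i=\alpha(q_1,\ldots,q_i)$ be an optimal strategy in the game defining $\Gamma_n$. Given $q$, put
$$A(x_1^m)=\alpha\big(q(x_m^m),q(x_{m-1}^m),\ldots,q(x_1^m)\big),\qquad 1\le m\le n.$$
For any $x$, the penalties of the nonempty suffixes of a word of length $n$ then total at most $\Gamma_n$. Lemma 1 gives the upper bound.

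Conversely, take $q=q^*$, any $A$, and $\epsilon>0$. A nearly optimal questioning strategy is a tree $T$ such that, for each sequence of answers, the total penalty exceeds $\Gamma_n-\epsilon$ at some $x$. By right continuity it does so on a rational interval.

Cut time into blocks of length $L>n$, with a uniform phase independent of the keys. In each block, stage $T$ successively at positions $n+1,\ldots,L$, each time placing the outcome in the interval associated with the answers. The resulting process is a factor of the product of a cyclic rotation and an i.i.d. sequence, so it is ergodic.

By stationarity, the expectation in the theorem equals the expected total penalty, at the outcome $X_{n+1}$, of the nonempty suffixes of $X^n$. This is at least $(1-n/L)(\Gamma_n-\epsilon)-n^2/L$. Let $L\to\infty$ and $\epsilon\to0$. ∎

## 4 Strong Calibration and Stable Classes

### 4.1 A Characterization

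Let $\mathcal G$ be a countable class of Borel functions $g:\mathbb R\to[0,1]$. From now on $\mathsf A=\{-1,1\}$.

**Definition:** A tree $T$ of depth $n$ with values in $\mathcal G\times\mathbb R$ is an *$\alpha$-tree* if for each $\sigma\in\{-1,1\}^n$ there is an $x$ with
$$\sigma_i\,(g_i(x)-r_i)\ge\alpha\quad\text{for all }i\le n,\qquad\text{where }(g_i,r_i)=T(\sigma^{i-1}).$$
The class $\mathcal G$ is *stable* if, for each $\alpha>0$, its $\alpha$-trees have bounded depth.

The name comes from model theory. The condition says that the dual class, consisting of the maps $g\mapsto g(x)$, has finite sequential fat-shattering dimension at every scale. Let $\sigma_1,\sigma_2,\ldots$ be independent fair signs, and put
$$\rho_n=\sup_TE\sup_x\frac1n\sum_{i=1}^n\sigma_ig_i(x)\in[0,1],$$
where $T$ runs over $\mathcal G$-valued trees and $g_i=T(\sigma^{i-1})$. The equivalence theorem of [19], applied to the dual class, gives the following.

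**Theorem A** *The class $\mathcal G$ is stable if and only if $\rho_n\to0$.*

**Theorem 2** *Suppose that the functions in $\mathcal G$ are right continuous. The following are equivalent.*

*(a) $\mathcal G$ is stable.*

*(b) Let countably many selection rules $S^{(i)}$ be given, each of which also chooses a target $g_t^{(i)}\in\mathcal G$ as a Borel function of the same information. Then there is a probability scheme $\mu$ such that, for every stationary $\mathbf X$ and every $i$, the errors $g_t^{(i)}(X_t)-\mu_t(g_t^{(i)})$ are balanced along $S^{(i)}$.*

*(c) Let one selection rule $S$ be given, and let the target $g_t\in\mathcal G$ be a given Borel function of $X^{t-1}$. Then there is a point scheme $F$ such that, for every ergodic $\mathbf X$, the errors $g_t(X_t)-F_t$ are balanced along $S$.*

*Right continuity is needed only for the implication from (c) to (a).*

**Example:** If $\mathcal G$ has a uniform $\epsilon$-net of size $m$, then $\rho_n\le\epsilon+\sqrt{m/n}$, so totally bounded classes are stable. If $g(x)=\langle u_g,v_x\rangle$ for bounded families of vectors in a Hilbert space, then $\rho_n=O(n^{-1/2})$. This covers indicators of disjoint sets. Indicators of half-lines $[a,\infty)$, $a\in\mathbb Q$, are not stable, as bisection shows. Thus finite VC dimension, which suffices for uniform laws of large numbers under ergodic sampling [2], does not suffice here.

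The forecasts in (b) will be approximate gradients of a potential. Let $\mathcal E$ be the closed linear span of $\mathcal G$ in the supremum norm, and put $\lambda_k=2^{-k-2}$ for $k\ge1$. The next lemma is proved in Section 7.1.

**Lemma 4** *There are finitely supported probability measures $\nu_l$ and constants $d_l$, $l\ge1$, such that $U(\phi)=\sup_l[\nu_l(\phi)+d_l]$ satisfies, for all $\phi\in\mathcal E$, $g\in\mathcal G$ and $k\ge1$,*
$$\sup_x\phi(x)\le U(\phi)\le\sup_x\phi(x)+1,\tag{4}$$
$$U(\phi+\lambda_kg)+U(\phi-\lambda_kg)\le2U(\phi)+2\lambda_k\rho_k.\tag{5}$$

**Proof of Theorem 2:** To obtain (c) from (b), take $F_t=\mu_t(g_t)$. That (c) implies (a) is shown in Section 7.2. We prove here that (a) implies (b), assuming as we may that the family of rules is closed under change of sign.

Call $\nu_l$ *$\delta$-optimal at $\phi$* if $\nu_l(\phi)+d_l\ge U(\phi)-\delta$. In that case $U(\phi-s\lambda_kg)\ge U(\phi)-\delta-s\lambda_k\nu_l(g)$, and (5) gives
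$$U(\phi+s\lambda_kg)\le U(\phi)+\delta+\lambda_k\big(s\,\nu_l(g)+2\rho_k|s|\big),\qquad s\in\{-1,0,1\}.\tag{6}$$

For any probability scheme and any pair $(i,k)$, define
$$y_t^{(i,k)}=\lambda_k\Big[S_t^{(i)}\big(g_t^{(i)}(X_t)-\mu_t(g_t^{(i)})\big)-2\rho_k|S_t^{(i)}|\Big],\qquad R_n^{(i,k)}=\sum_{t=1}^n\Big(y_t^{(i,k)}-9\lambda_k^2|S_t^{(i)}|\Big).$$
Form $V_n$ from these sequences, with any positive weights. We have $|y_t^{(i,k)}|\le3\lambda_k|S_t^{(i)}|<1/2$, and $e^{y-y^2}\le1+y$ for $y\ge-1/2$. Hence (1) yields
$$\log\frac{V_t}{V_{t-1}}\le\sum_{i,k}a_t^{(i,k)}y_t^{(i,k)}=\zeta_w(X_t)-\mu_w(\zeta_w)-\kappa_w,\tag{7}$$
where $w=X^{t-1}$, $\mu_w=\mu(w)$, and
$$\zeta_w=\sum_{i,k}a_t^{(i,k)}\lambda_kS_t^{(i)}g_t^{(i)}\in\mathcal E,\qquad\kappa_w=2\sum_{i,k}a_t^{(i,k)}\lambda_k\rho_k|S_t^{(i)}|.$$
These two quantities depend only on $w$ and on the values of $\mu$ at the prefixes of $w$, including $w$ itself.

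We may therefore define $\mu$ by induction on the length $|w|$. Put
$$\phi_\emptyset=0,\qquad\phi_w=\phi_{w'}+\zeta_{w'},$$
and let $\mu_w$ be the first $\nu_l$ that is $2^{-|w|}$-optimal at $\phi_w$. All these maps are Borel. As $U$ is convex and continuous, (6) implies
$$U(\phi_w+\zeta_w)\le U(\phi_w)+\mu_w(\zeta_w)+\kappa_w+2^{-|w|}.$$
Apply this inequality to each suffix $v$ of $w$ and add. The sum telescopes, and $\phi_w+\zeta_w=\sum_v\zeta_v$. By (4),
$$\sum_v\big[\zeta_v(x)-\mu_v(\zeta_v)-\kappa_v\big]\le U(0)+2\le3\quad\text{for every }x.$$

Lemma 1 and (7) now give $E\log V_n\le3$ for every stationary process. By Lemma 2, each sequence $R_n^{(i,k)}$ is bounded above wp1. On the event that rule $i$ selects infinitely often, the upper limit of its average signed error is thus at most $2\rho_k+9\lambda_k$ for every $k$. This bound tends to zero by Theorem A. The rule $-S^{(i)}$ controls the lower limit. ∎

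### 4.2 Strong Optimality for General Losses

Theorem 2 yields strong optimality, in the sense of [16], relative to countable families. No convexity of the loss is required.

**Corollary 1** *Let $D$ be a countable set of decisions, and suppose that the losses $\ell(d,\cdot)$, $d\in D$, form a stable class. Let countably many $D$-valued schemes $H$ and $\{0,1\}$-valued selection rules $S$ be given. There is a $D$-valued scheme $F$ such that, for every stationary process and each $H$ and $S$,*
$$\limsup_{n\to\infty}\frac{\sum_{t=1}^nS_t\,[\ell(F_t,X_t)-\ell(H_t,X_t)]}{\sum_{t=1}^nS_t}\le0\quad\text{almost surely on }\Big\{\sum_tS_t=\infty\Big\}.$$

**Proof:** Let $F_t$ be the first decision that minimizes $\mu_t(\ell(d,\cdot))$ to within $2^{-t}$. Apply (b) to each $S$ with the targets $\ell(F_t,\cdot)$, and with the targets $\ell(H_t,\cdot)$. Each loss in the numerator may then be replaced by its $\mu_t$-expectation, after which the numerator is at most one. ∎

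The corollary covers Hamming loss on the integers, and the nonconvex losses $|d-x|^p$, $0<p<1$, with $x\in[0,1]$ and rational $d\in[0,1]$.

## 5 Prediction under p'th Power Loss

In this section and the next, outcomes and forecasts lie in $[0,1]$, and $\ell_p(u,x)=|u-x|^p$. A *revision rule* proposes a forecast $G_t\in[0,1]$ as a Borel function of $X^{t-1}$ and $F_1,\ldots,F_t$. These are the second-guessing experts of [5], without the continuity assumed there. Put $\eta_2=2$, and $\eta_p=(p-1)/p$ for other $p>1$.

**Lemma A** *For countably many points $u_j\in[0,1]$ with probability weights $c_j$, there is a point $\bar u\in[0,1]$, depending on them in a Borel manner, such that*
$$\sum_jc_je^{-\eta_p\ell_p(u_j,x)}\le e^{-\eta_p\ell_p(\bar u,x)}\quad\text{for all }x\in[0,1].$$

For $p\ne2$ the weighted mean works, since $e^{-\eta_p|y|^p}$ is concave on $[-1,1]$. For $p=2$ this is the mixability of squared loss [23, 10], and one may define $\bar u$ by equality at $x=0$.

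**Theorem 3** *Let $p>1$, and let $G^{(i)}$ be revision rules with positive weights $\pi_i$ summing to one. There is a point scheme $F$ with the following property. For every stationary process in $[0,1]$ and every $\beta>1$, there is a finite random variable $Z$ such that, wp1,*
$$\eta_p\sum_{t=1}^n\big[\ell_p(F_t,X_t)-\ell_p(G_t^{(i)},X_t)\big]\le Z+\beta\log(1/\pi_i)\quad\text{for all }i,n.\tag{8}$$

**Proof:** Let $R_n^{(i)}$ be the left side of (8). After the history $w=X^{t-1}$, apply Lemma A to the points $G_t^{(i)}$, with the weights $a_t^{(i)}$ of (1), together with the point $F_t$, which receives the remaining weight. Call the result $\bar G(w)$. Then
$$\log(V_t/V_{t-1})\le\eta_p\big[\ell_p(F(w),X_t)-\ell_p(\bar G(w),X_t)\big].$$
Define $F$ by induction on length:
$$F(\emptyset)=0,\qquad F(w)=\bar G(w').$$
In words, the scheme issues the revision that would have been proposed had observation begun one step later. Over the suffixes $v$ of $w$,
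$$\sum_v\big[\ell_p(F(v),x)-\ell_p(\bar G(v),x)\big]=\ell_p(0,x)-\ell_p(\bar G(w),x)\le1.$$
Lemma 1 gives $E\log V_n\le\eta_p$, and Lemma 2 gives (8). ∎

Thus $F$ is efficient, in the terminology of [16], relative to each given revision of itself. If the universal scheme of [16], truncated to $[0,1]$, is one of the rules, then $F$ is also Cesaro optimal for every ergodic process in $[0,1]$.

**Corollary 2** *Given countably many selection rules, there is a point scheme $F$ such that, for every stationary process in $[0,1]$ and each rule $S$, with $N_n=\sum_{t\le n}|S_t|$,*
$$\limsup_{n\to\infty}\frac{\big|\sum_{t=1}^nS_t(X_t-F_t)\big|}{\sqrt{\frac12N_n\log\log N_n}}\le1\quad\text{almost surely on }\{N_n\to\infty\}.$$
*The constant cannot be reduced.*

**Proof:** Close the family under change of sign. For $j\ge3$ let $\gamma_j=\exp(-j/\log j)$. Apply Theorem 3, with $p=2$, to the revisions $F_t+\gamma_jS_t^{(i)}$ truncated to $[0,1]$, using weights $\pi_{i,j}$ proportional to $2^{-i}/(j\log^2j)$. Truncation only reduces the loss, so for $S=S^{(i)}$,
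$$\sum_{t=1}^nS_t(X_t-F_t)\le\frac{\gamma_jN_n}2+\frac{Z+\beta\log(1/\pi_{i,j})}{4\gamma_j}.$$
Since $\gamma_{j+1}/\gamma_j\to1$, we can choose $j$ with $\gamma_j^2\sim(\log\log N_n)/(2N_n)$. Then $\log(1/\pi_{i,j})\sim\log j\sim\log\log N_n$, and the upper limit is at most $(1+\beta)/2$. Let $\beta\downarrow1$.

For sharpness, let $\mathbf X$ be fair coin tossing. Put $S_t=1$ if $F_t\le1/2$, and $S_t=-1$ otherwise. For any scheme, $S_t(X_t-F_t)\ge S_t(X_t-1/2)$, and the latter variables are i.i.d. uniform on $\{\pm1/2\}$. The law of the iterated logarithm makes the upper limit at least one. ∎

## 6 Properties of Bayes Schemes That Cannot Be Imitated

Corollary 2 might suggest that one deterministic scheme can imitate any almost sure property of conditional means. This is false. Put $\psi(y)=y-y^2/2$, and consider the self-normalized law
$$\sup_n\sum_{t=1}^n\psi\big(S_t(X_t-F_t)\big)<\infty\quad\text{wp1}.\tag{9}$$
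For every process in $[0,1]$ and every selection rule, the Bayes scheme $F_t=E(X_t\mid X^{t-1})$ satisfies (9). Indeed, the products $\prod_{t\le n}[1+S_t(X_t-F_t)/2]$ form a nonnegative martingale, and $\log(1+y/2)\ge\psi(y)/2$ on $[-1,1]$. If the squared error in (9) is replaced by $S_t^2$, the resulting law is attainable, by the proof of Corollary 2.

Let $Q$ consist of $\circ$ and the rationals in $[1/4,3/4]$, and let $r_t=q^*(X^{t-1})$, with $q^*$ as in (2). Define
$$S_t=0\ \text{ if }r_t=\circ,\qquad S_t=1\ \text{ if }F_t\le r_t,\qquad S_t=-1\ \text{ if }F_t>r_t.\tag{10}$$

**Theorem 4** *Let $S$ be the rule (10), and let $F$ be any point scheme with values in $[0,1]$.*

*(a) There is an ergodic process in $[0,1]$ for which, wp1, $S$ selects infinitely often and $S_t(X_t-F_t)>0$ at every selected time.*

*(b) There is an ergodic process in $[0,1]$ for which the supremum in (9) is infinite wp1.*

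The proof is given in Section 7.3.

**Remark:** Part (a) rules out deterministic calibration of the conditional median, which is the Bayes scheme for $p=1$. For the median, $S_t(X_t-F_t)>0$ has conditional probability at most $1/2$.

The failure in (b) is due to determinism alone. A forecaster who chooses between $r_t$ and $r_t+2^{-t-1}$ by a fair coin makes $S_t(X_t-F_t)$ a martingale difference up to a summable error. Such a forecaster satisfies (9), for the rule (10), on every process.

## 7 Additional Derivations

### 7.1 Proof of Lemma 4

Set $\lambda_\infty=\rho_\infty=0$. For trees $T$ of any depth $n\ge0$ with values in $\mathcal G\times\{1,2,\ldots,\infty\}$, write $(g_i,k_i)=T(\sigma^{i-1})$ and define
$$U(\phi)=\sup_TE\Big[\sup_x\Big\{\phi(x)+\sum_{i=1}^n\sigma_i\lambda_{k_i}g_i(x)\Big\}-\sum_{i=1}^n\lambda_{k_i}\rho_{k_i}\Big].$$
The tree of depth zero gives the lower bound in (4). To obtain (5), pad two trees to equal depth with steps $k=\infty$, and join them under the root $(g,k)$.

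For the upper bound in (4), fix a tree and a finite $k$, and let $N$ be the number of steps with $k_i=k$. Since $\sum_kk\lambda_k\le1$, it suffices to show that
$$E\sup_x\sum_{i:\,k_i=k}\sigma_ig_i(x)\le\rho_kEN+k.\tag{11}$$

Draw the signs from independent i.i.d. lists, one list for each possible value of $k_i$. This does not change their joint law. Condition on all lists except the $k$'th. The event $\{N\ge m\}$, and the function used at the $m$'th step of type $k$, are then determined by the first $m-1$ signs of that list. After $N$ steps, continue the sum with a fixed function from $\mathcal G$.

The supremum over $x$ of the partial sums is a submartingale, so its expectation does not decrease if we stop at $k\lceil N/k\rceil$ instead of $N$. Divide the terms into consecutive groups of $k$. Given the preceding signs, each group that is begun has expected supremum at most $k\rho_k$. The left side of (11) is thus at most $k\rho_kE\lceil N/k\rceil$, which proves (11).

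Finally, choosing one point $x_\sigma$ for each sign sequence $\sigma$ exhibits $U$ as a supremum of maps $\phi\mapsto\nu(\phi)+d$, where $\nu$ is the law of $x_\sigma$. These maps are 1-Lipschitz and $\mathcal E$ is separable, so countably many of them suffice. ∎

### 7.2 Proof of Theorem 2, (c) Implies (a)

We first describe how to stage trees of unbounded depth within one ergodic process. Let $2=p_0<p_1<\cdots$ be integers, each dividing the next. Let $\theta$ be a Haar-distributed element of the odometer $\varprojlim\mathbb Z/p_j\mathbb Z$, independent of the keys. Call $t$ a *$j$-mark* if $t+\theta\equiv0\pmod{p_j}$. Say that $t$ has *level* $j\ge1$ if it is a $(j-1)$-mark but not a $j$-mark. Wp1 every $0$-mark has a finite level.

Trees will be staged only at $0$-marks. Suppose that $t$ has level $j$, and let $u$ be the last $j$-mark before $t$. We require that the tree staged at $t$, if any, have depth at most $t-u-1$. We also require that the tree, and the intervals associated with its answer sequences, be Borel functions of $j$ and $X_{u+1}^{t-2}$.

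The pair $(X_{t-1},X_t)$ is then determined by $j$, $X_{u+1}^{t-2}$, $K_{t-1}$ and $K_t$. The $0$-marks between $u$ and $t$ have level at most $j$, so none of them looks back as far as $u$. Recursion from left to right, starting after $u$, therefore defines $(X_{t-1},X_t)$ in finitely many steps. The construction commutes with the shift. Hence $\mathbf X$ is a factor of the product of an odometer and an i.i.d. sequence, and is ergodic.

Now suppose that $\mathcal G$ has $\alpha$-trees of every depth. After decreasing $\alpha$, we may assume that the numbers $r_i$ are rational. By right continuity we may also assume that, for each $\sigma$, the defining inequalities hold on a rational interval $I_\sigma$.

Take $Q=(\mathcal G\times\mathbb Q)\cup\{\circ\}$. When $q^*(X^{t-1})=(g,r)$, let the target be $g$, and let $S_t$ be $1$ if $F_t\le r$ and $-1$ otherwise. When $q^*(X^{t-1})=\circ$, use a fixed target and let $S_t=0$.

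Given a point scheme $F$, let $A(w)$ be the sign that this rule produces after the history $w$, with $A(w)=1$ if that sign is zero. Take $p_j=2^{j+1}$. At every $0$-mark $t$, stage a fixed $\alpha$-tree of depth $t-u-1$, and place $X_t$ in the interval $I_\sigma$ given by the answers.

The rule selects a $0$-mark $t\ge2$ exactly when $u\le0$, and it selects no other times. For each $J$, the first positive $J$-mark has $u\le0$, and these times tend to infinity wp1. So infinitely many times are selected. At each of them $X^{t-1}$ is one of the words $v_i$ in (3), and therefore
$$S_t\,(g(X_t)-F_t)\ge S_t\,(g(X_t)-r)\ge\alpha.$$
Thus (c) fails. ∎

### 7.3 Proof of Theorem 4

Let $A(w)$ be the sign given by (10), with $A(w)=1$ if that sign is zero.

For (a), repeat the last construction with bisection trees. Start from the interval $(1/4,3/4)$ and ask its midpoint. Keep the right half if the answer is $1$, and the left half otherwise. Placing $X_t$ in the final open interval gives $S_t(X_t-F_t)\ge S_t(X_t-r_t)>0$ at every selected time.

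Part (b) uses a variant of the logarithmic lower bound for strongly convex online games [1].

**Lemma 5** *For each $\Lambda>0$ there is a $Q$-valued tree such that, for every answer sequence $\sigma$, with corresponding questions $r_i$,*
$$\sum_{i:\,r_i\ne\circ}\psi\big(\sigma_i(x-r_i)\big)>\Lambda$$
*for all $x$ in some rational subinterval of $(0,1)$.*

**Proof:** Choose integers $m>\max(4,32\Lambda)$ and $n$ with $\sum_{i\le n}(m+i)^{-1}>2\Lambda$. Put $r_1=1/2$ and $r_{i+1}=r_i+\sigma_i/(m+i)$. Ask these questions until $n$ have been asked or the next would lie outside $[1/4,3/4]$. In the latter case ask $\circ$ for the remaining steps. Expanding the square shows that
$$\psi\big(\sigma_i(x-r_i)\big)=\frac{m+i-1}2(x-r_i)^2-\frac{m+i}2(x-r_{i+1})^2+\frac1{2(m+i)}.$$
Suppose that $N$ numerical questions are asked, and take $x=r_N+\sigma_N/(m+N)\in(0,1)$. The sum telescopes to
$$\frac m2\Big(x-\frac12\Big)^2+\sum_{i=1}^N\frac1{2(m+i)}.$$
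Either $|x-1/2|>1/4$ or $N=n$, and in both cases this exceeds $\Lambda$. Continuity provides the interval. ∎

We choose the periods of Section 7.2 inductively. Given $p_{j-1}$, put
$$D_j=2p_{j-1}+j,\qquad\Lambda_j=(j+1)\,p_{j-1}(D_j+1).$$
Let $n_j$ be the depth of the tree that Lemma 5 gives for $\Lambda_j$, and set $p_j=(j+1)\,n_j\,p_{j-1}$.

Consider a block $u+1,\ldots,u+p_j$ following a $j$-mark $u$. At level $j$, staging takes place only at the last $n_j$ times of that level in the block. The first of these is $u+p_j-n_jp_{j-1}$.

Give an *account*, initially zero, to each starting time $s$ with
$$u<s\le u+p_j-(n_j+1)p_{j-1}.$$
The account records the contributions of level $j$ to the sum in (9), computed for the shifted process $X_s,X_{s+1},\ldots$. It is *open* while it is below $D_j$.

At each of the $n_j$ staging times $t$, do nothing if fewer than $n_j$ accounts are open. Otherwise choose the first $n_j$ open accounts, and stage a tree of depth $t-u-1$ defined as follows. It runs the tree of Lemma 5 at the depths $t-s$ belonging to the chosen accounts, and asks $\circ$ at all other depths. Place $X_t$ in the interval that Lemma 5 associates with the answers. These choices depend on the past only as permitted in Section 7.2, so the process is ergodic, and it takes values in $(0,1)$.

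The function $\psi$ is increasing on $[-1,1]$, and (10) ensures that $S_t(X_t-F_t)\ge S_t(X_t-r_t)$ at selected times. Each staging therefore adds more than $\Lambda_j$ to the total of the accounts. Since $\psi\le1/2$, no account ever exceeds $D_j+1$. If all $n_j$ stagings took place, the total would exceed $n_j\Lambda_j=p_j(D_j+1)$, which is impossible. So fewer than $n_j$ accounts remain open at the end.

It follows that, in every block, the fraction of starting times that lack an account reaching $D_j$ is at most
$$\frac{(n_j+1)p_{j-1}+n_j}{p_j}\le\frac3{j+1}.$$
By stationarity, the starting time $s=1$ has such an account with probability at least $1-3/(j+1)$.

Numerical questions of level $j$ are put only to histories whose length lies in $[p_{j-1},p_j)$, and these ranges are disjoint for different $j$. The shorter histories contribute at most $p_{j-1}$ terms to the sum in (9), each at least $-3/2$. When the account of $s=1$ reaches $D_j$, that sum is therefore at least $j$. Hence the supremum in (9) is at least $j$ with probability at least $1-3/(j+1)$. Letting $j\to\infty$ completes the proof. ∎
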